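# Universal Priors for Berk-Nash Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether Bayesian players with misspecified models can be relied on to reach Berk-Nash equilibrium. Players are myopic, optimize exactly, and regard their environment as stationary. Each also faces a private five-armed bandit that is unrelated to the game and never pays. We construct full-support priors, chosen without knowing which game is played, under which behavior converges to equilibrium with probability arbitrarily close to one. With one agent, or with public bets on a coin, the same priors serve every member of a compact family of identified games with convex parameter sets. Without any communication, they serve all but an arbitrarily small share of the games drawn from any distribution over determinate games. No restriction is placed on dimension, monotonicity, or dynamic stability. Both results follow from an implementation theorem: Bayes' rule can execute any decentralized fixed-point algorithm whose steps and residuals vanish uniformly. Without a side problem no such priors exist in general, and probability one cannot be guaranteed.

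## 1 Introduction

A steady-state solution concept is useful to the extent that behavior reaches a steady state. For agents who learn with misspecified models, the standard concept is the Berk-Nash equilibrium of Esponda and Pouzo (2016), henceforth EP. They show that any limit of optimal Bayesian behavior is an equilibrium, but not that a limit exists. Their converse starts from a known equilibrium, builds it into the priors, and lets players make vanishing mistakes. Later work makes a general convergence theorem look unlikely. Action frequencies follow a differential inclusion that is the same for every full-support prior, and its solutions can cycle (Esponda, Pouzo and Yamamoto, 2021).

We prove that such a theorem nevertheless holds, for suitable priors, once each player faces a second, trivial decision problem. We keep EP's learning model: finite-dimensional stationary subjective models, full-support priors, Bayes' rule, and exact myopic optimization. In every period, each player also pulls one arm of a private bandit. The bandit has no effect on the game, carries no information about it, and always shows the same outcome.

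There are two convergence results. Theorem 1 gives one profile of priors that works in *every* game of a compact identified family, when there is a single agent or when players can observe each other's bets on a coin. Theorem 2 dispenses with the bets and allows arbitrary feedback, so that players need never see an opponent's action. It requires equilibria to be locally unique in a generic sense, and it covers all but an arbitrarily small share of games. Both results apply to games whose only equilibrium is repelling.

The two results come from a general principle, Theorem 3. Since Berk (1966), it has been known that beliefs must eventually fit the data almost as well as the model allows. We show that the vanishing slack left by this requirement is enough to run an arbitrary algorithm. A stationary Bayesian cannot recall the order of her observations, but a suitable prior makes her record the algorithm's state in the number of times she pulls each arm.

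These are possibility results. The priors are highly structured, they share a calendar, and learning is extremely slow. Proposition 2 shows that Theorem 2 fails without the bandit, and that neither theorem holds with probability one.

Earlier global convergence results under misspecification rely on special structure. Examples are one-dimensional models (Heidhues, Kőszegi and Strack, 2021; Esponda, Pouzo and Yamamoto, 2021), two actions (Li and Oikonomou, 2024), and dominance arguments (Frick, Iijima and Ishii, 2023). Fudenberg, Lanzani and Strack (2021) study the stability of pure equilibria.

The closest result in spirit is Noguchi (2015). He constructs priors that lead to approximate Nash equilibrium in all slightly perturbed repeated games with perfect monitoring. His result holds almost surely and allows discounting, but his priors range over history-dependent strategies. Ours are confined to a given stationary, finite-dimensional, and possibly wrong model, and they deliver exact equilibrium of the perturbed game.

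On the technical side, we borrow several ideas. The search in Theorem 2 builds on regret testing (Foster and Young, 2006), its localized form (Germano and Lugosi, 2007), the moods of Young (2009), and satisficing paths (Yongacoglu et al., 2024). Theorem 1 uses communication through play (Hart and Mansour, 2010) and nested sets of nonzero index (cf. Brattka et al., 2019). Priors with very uneven weights go back to Freedman (1963), and Leike and Hutter (2015) and Fudenberg and He (2026) show how such priors can dictate behavior. Cheng, Sun and Feng (2026) use action counts as registers in non-Bayesian rules for a known $2\times2$ game. The new step here is to obtain unlimited memory from exact updating of a stationary full-support prior.

Section 2 sets up the model, Section 3 states the convergence results, and Section 4 proves the implementation theorem. Section 5 discusses the assumptions.

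## 2 The framework

### 2.1 The environment

**Objective game.** Fix a finite set $I$ of players and finite sets $\mathbb S^i,\mathbb X^i,\mathbb Y^i$ of signals, actions, and consequences. An *observation* of player $i$ is a triple $z^i=(s^i,x^i,y^i)$, and $\mathbb Z^i$ is a fixed set of feasible observations.

A *game* $G$ consists of a distribution $p$ over signal profiles, distributions $q(\cdot\mid s,x)$ over consequence profiles, and payoffs $\pi^i(s^i,x^i,y^i)$. It must generate only feasible observations. The kernel $q$ is obtained by integrating out EP's state. We view games as points of a Euclidean space, and $\|\cdot\|$ denotes the sup norm.

**Subjective model.** Player $i$ entertains the distributions $Q^i_{\theta^i}(y^i\mid s^i,x^i)$, $\theta^i\in\Theta^i$, which we also write as $Q^i_{\theta^i}(z^i)$. These models stay fixed as $G$ varies. Let $\Theta=\times_i\Theta^i$.

**Assumption 1.** Each $\Theta^i$ is a compact subset of a Euclidean space. The function $Q^i_{\theta^i}(z^i)$ is continuous in $\theta^i$, and it is positive for $z^i\in\mathbb Z^i$.

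**Optimality.** Before acting, player $i$ privately sees a shock $\xi^i(x^i)$ to the payoff of each action. The vector $\xi^i$ has a fixed distribution and is independent of everything else. We assume that $\xi^i(x)-\xi^i(x')$ is atomless for $x\ne x'$. A belief $\mu^i\in\Delta(\Theta^i)$ then determines a unique optimal strategy $R^i_G(\mu^i):\mathbb S^i\to\Delta(\mathbb X^i)$, which is jointly continuous in $(G,\mu^i)$. We write $R_G(\theta)$ when beliefs are degenerate.

### 2.2 Equilibrium and identification

For a strategy profile $\sigma$, let
$$J^i_G(\sigma,\theta^i)=E_{G,\sigma}\big[\ln Q^i_{\theta^i}(Z^i)\big],\qquad K^i_G(\sigma,\theta^i)=\max_{\vartheta\in\Theta^i}J^i_G(\sigma,\vartheta)-J^i_G(\sigma,\theta^i).$$
Thus $K^i_G$ is EP's weighted Kullback-Leibler divergence, net of its minimum. Both functions are jointly continuous in all arguments, including $G$. A profile $\sigma$ is a *Berk-Nash equilibrium* of the perturbed game if $\sigma=R_G(\mu)$ for beliefs $\mu^i$ concentrated on the zeros of $K^i_G(\sigma,\cdot)$.

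**Definition 1.** A game $G$ is **identified** if $K^i_G(R_G(\mu),\cdot)$ has a unique zero for every player $i$ and belief profile $\mu$.

In an identified game, let $F^i_G(\theta)$ be the zero of $K^i_G(R_G(\theta),\cdot)$. The *best-fit map* $F_G:\Theta\to\Theta$ is jointly continuous in $(G,\theta)$ on the set of identified games. The equilibria are the profiles $R_G(\theta)$ with $F_G(\theta)=\theta$. We call $\|F^i_G(\theta)-\theta^i\|$ the *residual* of player $i$ at $\theta$.

**Definition 2.** An identified game is **determinate** if, for every fixed point $\theta_*$ of $F_G$ and every nonempty $C\subseteq I$, the point $\theta_*^C$ is an isolated fixed point of $\theta^C\mapsto F^C_G(\theta^C,\theta_*^{-C})$.

### 2.3 Learning with a side problem

**Side bandit.** In each period $t=0,1,\dots$, each player acts in the game and privately pulls an arm $b\in\{0,\dots,4\}$. Arm 0 is free and the others cost $1/10$. An arm shows *blank*, *miss*, or *prize*. A prize is worth 1 and the other outcomes are worth 0. In truth, every arm always shows blank.

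The player's model of the bandit is the unrestricted one, $\Lambda=\Delta(\{\text{blank, miss, prize}\})^5$. She correctly treats the two problems as independent given the parameters. She starts with a prior on $\Theta^i\times\Lambda$, updates it by Bayes' rule, and maximizes the expected sum of her current payoffs. Ties between arms may be broken in any way. Her intended strategy in the game is $\sigma^i_t=R^i_G(\mu^i_t)$, where $\mu_t^i$ is the marginal of her posterior on $\Theta^i$.

**Public bets.** This device is used only in Theorem 1. In each period, every player publicly bets on the toss of a fair coin. A correct bet earns 1, and betting on heads carries an independent shock that is uniform on $[-1,1]$. Player $i$ models the coin and her opponents' bets as independent Bernoulli variables with parameters $\psi^i\in[1/4,3/4]^I$. Here $\psi^i_i$ refers to the coin and $\psi^i_j$ to the bet of player $j$. Her prior then covers these parameters as well.

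### 2.4 Examples

**Example 2.1. *Misspecified regressions.*** Let $Q^i_\theta(y\mid s,x)\propto\exp(\theta\cdot\varphi^i(s,x,y))$, where distinct vectors $\theta$ give distinct models, and let $\Theta^i$ be compact and convex. The features $\varphi^i$ may omit relevant variables or impose a wrong functional form. Suppose shocks are logit and each player's signals have positive probability. Then $K^i_G(R_G(\mu),\cdot)$ is strictly convex, so the game is identified whatever $q$ and $\pi$ are. $\square$

**Example 2.2. *Bayesian fictitious play.*** Players observe their opponents' actions and model them as independent draws from fixed mixed strategies. Shocks are logit and payoffs lie in a given bounded set, so optimal strategies give each action probability at least some $\epsilon>0$. Let $\Theta^i$ consist of the opponents' strategies that satisfy this bound. Every such game is identified, and its Berk-Nash equilibria are its logit equilibria. $\square$

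**Example 2.3. *Neglected own influence.*** There are two players and no signals. Player $i$ observes $y^i\in\{-12,12\}$ and believes that its mean is a constant $\theta^i\in[-6,6]$. Player 1 chooses $x\in\{-1,1\}$ and receives $x(y^1+\alpha+\xi)$, where $\alpha\in[0,1/10]$ indexes the game. Player 2 chooses $(x_1,x_2,x_3)\in\{-1,1\}^3$ and receives
$$x_1(y^2+\xi_1)+x_2(4y^2-3+\xi_2)+x_3(4y^2+3+\xi_3).$$
All shocks are independent and uniform on $[-1,1]$. Given the actions, $y^1$ and $y^2$ are independent with means $2(x+x_2+x_3)$ and $2x_1-4x$.

Write $[u]$ for $u$ truncated to $[-1,1]$, and let $g(u)=[4u-3]+[4u+3]$. The function $g$ is nondecreasing, vanishes on $[-1/2,1/2]$, and equals $\pm2$ when $\pm u\ge1$. Then
$$F^1(\theta)=2[\theta^1+\alpha]+2g(\theta^2),\qquad F^2(\theta)=2[\theta^2]-4[\theta^1+\alpha].$$
At a fixed point, $\theta^2\ge1$ would give $\theta^1\ge2$ and hence $\theta^2=-2$. The case $\theta^2\le-1$ is ruled out in the same way. So $\theta^2=4u$, where $u=\theta^1+\alpha$ solves $u+2g(4u)=-\alpha$. The unique fixed point is therefore $\theta_*=(-2\alpha,-4\alpha)$. For small $d$,
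$$F(\theta_*+d)=\theta_*+(2d_1,\;2d_2-4d_1).\tag{1}$$
The game is determinate, and its only equilibrium is repelling. $\square$

## 3 Convergence to equilibrium

### 3.1 Convergence in every game

**Theorem 1.** *Let each $\Theta^i$ be convex, let $\mathcal G$ be a compact set of identified games, and let $a>0$. Suppose that players have side bandits and, if $|I|>1$, place public bets. There are full-support priors such that, in every $G\in\mathcal G$, with probability at least $1-a$, $\sigma_t$ converges to a connected set of Berk-Nash equilibria of $G$. If $G$ has finitely many equilibria, $\sigma_t$ converges to one of them on this event.*

*Proof.* See the Appendix.

In Example 2.1, with a fixed signal distribution and a bound on payoffs, one prior leads a single agent to equilibrium for every true distribution of consequences and every payoff function. In Example 2.2, one profile of priors serves all games of a given size with bounded payoffs. These include the games in which smooth fictitious play cycles (Benaïm and Hirsch, 1999).

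### 3.2 Convergence without communication

The next result needs neither bets nor convexity.

**Theorem 2.** *Let $\nu$ be a Borel probability measure concentrated on determinate games, and let $a>0$. Suppose that players have side bandits. There are full-support priors and a set $\mathcal G$ with $\nu(\mathcal G)\ge1-a$ such that, in every $G\in\mathcal G$, with probability at least $1-a$, $\sigma_t$ converges to a Berk-Nash equilibrium of $G$.*

*Proof.* See the Appendix.

Determinacy is generic in well-behaved models, including Example 2.1.

**Proposition 1.** *Fix $p$ and $q$, and let shocks be logit. Suppose that, on totally mixed profiles $\sigma$, each player has a unique best fit $\theta^i(\sigma)$ and $\sigma\mapsto Q^i_{\theta^i(\sigma)}$ is locally Lipschitz. Then the game is determinate for Lebesgue-almost every $\pi$.*

*Proof.* See the Appendix.

### 3.3 Limits to convergence

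**Proposition 2.** *Consider the games of Example 2.3.*

*(i) Without bandits or bets, for any priors, convergence to equilibrium has probability zero for all but countably many $\alpha$.*

*(ii) With bandits, and with or without bets, convergence to equilibrium has probability less than one for all full-support priors and all $\alpha$.*

*Proof.* See the Appendix.

Thus Theorem 2 is false without the bandit, and neither theorem holds with $a=0$.

## 4 Bayesian implementation

### 4.1 Procedures

We first describe a fictitious process with no randomness and unlimited memory. A *procedure* operates in rounds $m=1,2,\dots$, with prescribed precisions $\varepsilon_m>0$. In round $m$, each player names a parameter $\theta^i_m$ as a function of her own earlier reports. She then receives a *report* $\hat\theta^i_m\in\Theta^i$. A *run in $G$* is a sequence generated in this way with
$$\|\hat\theta^i_m-F^i_G(\theta_m)\|\le\varepsilon_m\quad\text{for all }i,m.$$
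Any finite sequence with this property extends to a run.

**Definition 3.** A procedure **settles on** $\mathcal G$ if there are numbers $r_m\to0$ such that every run in every $G\in\mathcal G$ satisfies
$$\|F_G(\theta_m)-\theta_m\|\le r_m\quad\text{and}\quad\|\theta_{m+1}-\theta_m\|\le r_m.$$

**Theorem 3.** *Suppose that a procedure settles on a compact set $\mathcal G$ of identified games, and that players have side bandits. For every $a>0$, there are full-support priors and a deterministic sequence $m(t)\to\infty$ with the following property. In every $G\in\mathcal G$, with probability at least $1-a$, there is a run in $G$ such that $\|\sigma_t-R_G(\theta_{m(t)})\|\to0$.*

### 4.2 Memory from arm counts

The key lemma concerns one player, so we drop the superscript $i$. It holds for every sequence $(z_s)$ of observations from the game. Define
$$\rho_t(\theta)=\max_{\vartheta}\sum_{s<t}\ln\frac{Q_\vartheta(z_s)}{Q_\theta(z_s)},\qquad d(\theta,\theta')=\max_{z\in\mathbb Z}\left|\ln\frac{Q_\theta(z)}{Q_{\theta'}(z)}\right|.$$

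A *plan* is a rooted tree whose nodes $v$ carry parameter values $\theta_v$ as labels. The root is at level 0. At each level, either all nodes have two children or all have one child, and the latter occurs at infinitely many levels.

We say that a property holds when dates $0=T_0<T_1<\cdots$ *grow fast enough* if it holds whenever each $T_{n+1}$ exceeds a threshold that depends on the earlier dates.

**Lemma 1.** *Fix a plan, positive numbers $\delta_n$, and a nonincreasing positive sequence $\eta_n\to0$. If the dates grow fast enough, there are a full-support prior and, for each node $v$, a condition on arm counts called "being at $v$", with the following properties.*

*The player is at the root at date 0. Suppose that she is at a level-$n$ node $v$ at date $T_n$, and write $T=T_{n+1}$. Call a date $t\in[T_n,T)$ regular if*
$$\rho_t(\theta_v)\le\eta_nt\quad\text{and}\quad d(\theta_v,\theta_{v'})\le\eta_n\ \text{ for each child }v'.$$

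*(a) If all dates in $[T_n,t]$ are regular, then $\mu_t$ gives probability at least $1-\delta_n$ to the labels of $v$ and its children.*

*(b) If all dates in $[T_n,T)$ are regular, then she is at a child $v'$ at date $T$. If $v$ has another child $v''$, there is a date $\tau\in[T/100,T]$ such that*
$$\mu_s(\{\theta_v\})\ge1-\delta_n\ \text{ for }T_n\le s\le\tau-\sqrt T,\qquad \rho_\tau(\theta_{v'})\le\rho_\tau(\theta_{v''})+\sqrt T.$$

*Proof.* See the Appendix.

The idea is as follows. Each node has three atoms of the prior, which share its label but favor different arms. A blank counts most heavily against the atom that favored the arm. The three atoms therefore take turns in the lead, and they keep the arm counts in proportions specific to the node. At these proportions, rival nodes explain the blanks so badly that a better fit in the game cannot compensate.

Descendants explain the blanks better, but their prior mass is so small that they become competitive only at a scheduled time. Two siblings become competitive together. The one whose label fits the game better acts first, and its first pull discredits the other. Two costly arms suffice to encode a finite tree, and two alternating pairs encode an infinite one.

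**Proof of Theorem 3.** *The plans.* By compactness and identification, there is $\zeta_m>0$ such that, for all $i$, $G\in\mathcal G$, $\theta$, and $\vartheta$,
$$K^i_G(R_G(\theta),\vartheta)\le\zeta_m\quad\Longrightarrow\quad\|\vartheta-F^i_G(\theta)\|\le\varepsilon_m.$$
Choose $h_m\le1/m$ such that $\|\vartheta-F^i_G(\theta)\|\le h_m$ implies $K^i_G(R_G(\theta),\vartheta)\le\zeta_m/2$. Fix an $h_m$-net of each $\Theta^i$, with at most $\ell_m$ points.

In round $m$, player $i$ lists the net points within $r_m+h_m$ of $\theta^i_m$, padded with copies of $\theta^i_m$ to length $\ell_m$. She starts with $\theta^i_m$ as champion and compares the current champion with each entry in turn. The last champion is her report. Call a comparison *accurate* if the value of $K^i_G(R_G(\theta_m),\cdot)$ at the winner exceeds its value at the loser by at most $\zeta_m/(2\ell_m)$. Along a run, the list contains a point within $h_m$ of $F^i_G(\theta_m)$. Accurate comparisons therefore yield a report of precision $\varepsilon_m$.

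Assign two consecutive levels to each comparison, taking the players one at a time. At the first level, the node of each player $j$ is labeled $\theta^j_m$. The comparing player's node has two children, labeled with the two contestants, and the child she moves to is the winner. Every other player's node has one child with the same label. At the second level, all nodes have one child. A player's node determines her past reports, so this defines a plan for each player.

*The constants.* Let $M>0$ bound every $|\ln Q^i_\vartheta(z)|$ on $\mathbb Z^i$. For a level $n$ in round $m$, choose $\delta_n\le1/(n+1)$ so that
$$|J^i_G(R_G(\mu),\vartheta)-J^i_G(R_G(\theta),\vartheta)|\le\zeta_m/(8\ell_m)\tag{2}$$
for all $i,G,\theta,\vartheta$ whenever $\mu^j(\{\theta^j\})\ge1-\delta_n$ for all $j$.

Suppose a profile of level-$n$ nodes records the beginning of a run in $G$. For each player $j$, consider the labels of her node and of its parent, sibling, and children. Since the procedure settles, their distance from $\theta^j_m$ tends to zero with $n$, uniformly over runs and games. So does $\|F_G(\theta_m)-\theta_m\|$. By uniform continuity, there are numbers $e_n\to0$, $n\ge1$, such that, at the node $v$ of any player $i$,
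$$d(\theta_v,\theta_{v'})\le e_n,\qquad K^i_G(R_G(\mu),\theta_v)\le e_n.\tag{3}$$
Here $v'$ is any child of $v$, and $\mu$ is any profile in which each belief gives probability at least $1-1/n$ to the labels just listed.

Choose a nonincreasing sequence $\eta_n\to0$ with $\eta_0\ge M$ and $\eta_n\ge e_n+1/n$ for $n\ge1$. Apply Lemma 1 to all players with common dates. None of the preceding choices depends on the dates.

*The good event.* Apply Azuma's inequality to the count of each observation, and take a union bound over dates. This gives a constant $A$, independent of the game and the priors, such that with probability at least $1-a$,
$$\Big|\sum_{s<t}\big(\ln Q^i_\vartheta(z^i_s)-J^i_G(\sigma_s,\vartheta)\big)\Big|\le At^{2/3}\quad\text{for all }i,t,\vartheta.\tag{4}$$
We work on this event.

Suppose that a comparison starts at level $n$ and that all dates in $[T_n,T)$ are regular for all players. By Lemma 1, inequality (2) applies with $\theta=\theta_m$ at all dates from $T_n$ to $\tau-\sqrt T$. Lemma 1(b) and (4) then bound the winner's excess divergence over the loser by
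$$\frac{\zeta_m}{4\ell_m}+\frac{2M(T_n+\sqrt T+1)+2A\tau^{2/3}+\sqrt T}{\tau}.$$
Since $\tau\ge T/100$, the comparison is accurate if the dates grow fast enough.

We now show by induction that every date is regular for every player. Dates before $T_1$ are regular because $\eta_0\ge M$. Let $t\in[T_n,T_{n+1})$ with $n\ge1$, and suppose that all earlier dates are regular. All completed comparisons are accurate, so the current nodes record the beginning of a run. By Lemma 1(a), inequality (3) applies to the beliefs at all dates in $[T_{n-1},t)$. Hence, by (4),
$$\rho_t(\theta_v)\le\sum_{s<t}K^i_G(\sigma_s,\theta_v)+2At^{2/3}\le MT_{n-1}+e_nt+2At^{2/3}\le\eta_nt,$$
if $T_n$ is large enough given $T_{n-1}$. Thus $t$ is regular.

The players' nodes therefore trace a run. Let $m(t)$ be the round that contains the level in force at date $t$. By Lemma 1(a), beliefs concentrate on labels whose distance from $\theta_{m(t)}$ vanishes. Uniform continuity of $R_G$ completes the proof. $\square$

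## 5 Discussion

**Relationship to stochastic approximation.** An unstable equilibrium is still a rest point of the limiting differential inclusion, so our results are consistent with that approach. They show that the errors it discards can determine where behavior goes, even when the prior is chosen without knowing the game. In the presence of a side problem, a prediction that unstable equilibria are not reached requires more of the prior than full support.

**Nature of the priors.** The priors are countable mixtures of atoms, and they correlate the parameters of two objectively unrelated problems. They depend on the family of games and on $a$. On the event (4), the costly arms are pulled with vanishing frequency, because the weights in the proof of Lemma 1 diverge.

**Open questions.** We have assumed myopia and identification, and Assumption 1 strengthens EP's positivity condition. We do not treat forward-looking players or games with several best fits. Nor do we determine whether the bets can be removed from Theorem 1.

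## Appendix

### Proof of Lemma 1

We may assume $\delta_n\le1/100$. Each use of "$T$ is large" below imposes a threshold that depends only on the data of the lemma, the level, and earlier dates.

**Step 1: the prior.** Divide the levels into consecutive finite *stages* $k=0,1,\dots$, and put $\kappa_n=20\eta_0\,100^{-k}$ for $n$ in stage $k$. End each stage at a one-child level $n$ so late that
$$20\eta_n\le\kappa_{n+1}.$$
This inequality then holds for all $n$. The *active* arms are $0,1,2$ in even stages and $0,3,4$ in odd stages.

Write nodes as binary words, with an only child receiving the digit 0. Let $v$ lie in a stage whose last level is $e$. Let $[l_v,r_v]$ be the interval of integers whose $e$-digit binary expansion starts with $v$. Put $\beta=10^5$ and $W=\max\{100,100/\kappa_{e+1}\}$.

We assign a weight $w^b_v$ to each arm. Arm 0 has weight 1. The other two active arms have weights $W\beta^{r_v}$ and $W\beta^{2^e-l_v}$. Inactive arms keep the weights they have at the parent of $v$, and have weight $W$ at the root. For $v$ at level $n$ and $b\ne0$, we thus have $w_v^b\ge100$ and $\kappa_nw^b_v\ge100$. The weights have two further properties.

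**(W1)** Let $v$ be at level $n$. Let $u$ be a node other than $v$ and its children, at level at most $n+1$ and not in an earlier stage. Then $w^b_u\ge\beta w^b_v$ for some arm $b\neq0$ active at $v$.

Indeed, if $u$ is in the same stage, its interval is not contained in that of $v$, so $r_u>r_v$ or $l_u<l_v$. If $u$ is in the next stage, it inherits the relevant weights from a parent other than $v$.

**(W2)** A child $v_j$ in the same stage as $v$ has the weights of $v$, except that the weight of one active arm $b_j\ne0$ is divided by $\gamma=\beta^{2^{e-n-1}}\ge\beta$. Siblings have different arms $b_j$.

For each node $v$ at level $n$ and each active arm $b$, define an *atom* $(v,b)$ whose game parameter is $\theta_v$. Under this atom, arm $b'$ shows blank with probability
$$\exp\{-\kappa_nw^{b'}_v(1+\mathbf 1_{b'=b})\}.$$
The remaining probability goes to prize if $b'=b\ne0$, and to miss otherwise. The atom has unnormalized prior mass $e^{-c_n}$, where $c_0=0$ and $c_{n+1}=\kappa_nT_{n+1}/4$.

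Let $N^b_t$ be the number of pulls of arm $b$ before date $t$. The posterior mass of $(v,b)$ is proportional to $e^{-L_t(v,b)}$, where its *loss* is
$$L_t(v,b)=c_n+\rho_t(\theta_v)+\kappa_n\Big(\sum_{b'}w^{b'}_vN^{b'}_t+w^b_vN^b_t\Big).$$
Let $L_t(v)=\min_bL_t(v,b)$.

Let $\Delta_n$ be $5/\kappa_n$ plus the largest weight at levels up to $n$. For $n\ge1$ we require $T_n\ge\max\{10^4\Delta_n,\,1/\delta_n,\,200T_{n-1}\}$. For $t\in[T_n,T_{n+1})$, put
$$B(t)=32\kappa_nt+6\kappa_0\Delta_0,\qquad \delta(t)=\delta_n.$$
Then $B(t)/t\to0$ and $\ln\delta(t)/t\to0$.

To obtain full support, take a dense sequence of *background* points, indexed by $j\ge1$. Choose point $j$ so that all its blank probabilities are at most $e^{-g_j}$ for some $g_j>0$. Give it mass $m_j\in(0,2^{-j}]$ with
$$m_je^{-g_jt}\le2^{-j}\,e^{-B(t)}\,\delta(t)/10\quad\text{for all }t.\tag{5}$$
The two limits above make this possible. The total mass is finite if the dates grow fast enough, and we normalize it.

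**Step 2: arm choices.** For a node $u$ at level $m$, say that the counts are *bounded by $u$* if
$$w^b_uN^b\le N^0+\Delta_m\quad\text{for all }b.$$
The player is *at $u$* if, in addition, $w^b_uN^b\ge N^0-\Delta_m$ for all arms active at $u$. She is at the root at date 0.

Fix $v$, $n$, and $T$ as in the lemma. Write $\kappa=\kappa_n$ and $S=\lceil T/100\rceil$. The *family* consists of $v$ and its children. All arguments below proceed by induction on the date, for as long as dates are regular.

At a regular date, each family label has $\rho_t\le2\eta_nt\le\kappa_{n+1}t/10$. If the counts are bounded by a family member $u$ at level $m$, it follows that $L_t(u)\le c_m+\kappa_mt/10+6\kappa_m(t+\Delta_m)$. If also $t\ge100\Delta_m$, then
$$N^0_t\ge0.9t,\qquad L_t(u)\le c_m+7\kappa_mt.\tag{6}$$
The first inequality uses only boundedness and $w_u^b\ge100$ for $b\ne0$.

A family atom *leads* if its loss is within 5 of the smallest loss in the family. A pull of arm $b$ is *due to $u$* if $(u,b)$ leads.

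**(P1)** A pull due to $u$ preserves both "bounded by $u$" and "at $u$". If the counts are bounded by $u$ and arm 0 is pulled due to $u$, the player is at $u$ afterwards.

Indeed, if $(u,b)$ leads, then $w^b_uN^b\le w^{b'}_uN^{b'}+5/\kappa_m$ for every active $b'$. For $b\ne0$, taking $b'=0$ gives the upper bound on arm $b$ after the pull. For $b=0$, the inequality gives all the lower bounds after the pull.

**(P2)** If the family has posterior probability at least $0.99$, the pull is due to a family member.

To see this, let $p_b$ be the posterior probability of the family atoms $(\cdot,b)$. The perceived probability of a prize lies in $[0.99p_b,\,p_b+0.01]$ for $b\ne0$, and in $[0,0.01]$ for arm 0. If $b\ne0$ is optimal, then $p_b\ge0.09$. If arm 0 is optimal, then $p_b\le1/9$ for all $b\ne0$, so $p_0\ge0.09$. In either case, one of at most three atoms for the chosen arm has probability at least $0.03>e^{-5}$, and it leads.

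**Step 3: other points are negligible.** Consider a date $t\in[T_n,T)$ in one of two cases.

1. $t\le S$ and the player is at $v$. Put $u_*=v$.
2. $t\ge S$, she was at $v$ at date $S$, and the counts are bounded by a child $u_*$.

We claim that $v$ in case 1, and the family in case 2, has posterior probability at least $1-\delta_n/2$.

Suppose first that we are not in case 1 with $n=0$. Then (6) applies to $u_*$. In case 1 we have $c_n\le25\kappa t$, and in case 2 we have $c_{n+1}\le25\kappa t$. Hence
$$L_t(u_*)\le32\kappa t.\tag{7}$$
A node of an earlier stage has loss at least $100\kappa N^0_t\ge90\kappa t$.

Next let $u$, at level $m$, be as in (W1). The player was at $v$ at date $\min\{t,S\}\ge t/100$, so
$$L_t(u)\ge c_m+\kappa_m\beta\cdot0.8\,t/100=c_m+800\kappa_mt.$$
If $m\le n$, then $\kappa_m=\kappa$ and we compare this with (7). If $m=n+1$ and case 2 holds, we compare it with (6).

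In case 1, now including $n=0$, every node at level $n+1$ has loss at least $\kappa T/4$. Meanwhile $L_t(v)\le c_n+7\kappa S+6\kappa\Delta_n\le\kappa T/8$, as $T$ is large. When $n=0$, there are no other nodes at level $n$ or below.

Thus every atom to be excluded at a level up to $n+1$ has loss exceeding $L_t(u_*)$ by at least $\kappa_{n+1}T_{\max\{n,1\}}/100$. There are fewer than $3\cdot2^{n+2}$ such atoms. Their total probability is at most $\delta_n/10$ if the dates grow fast enough.

In all cases $L_t(u_*)\le B(t)$. By (5), the background has probability at most $\delta_n/10$. The same bound holds for the levels $m\ge n+2$ together, provided each $T_m$ is so large that
$$3\cdot2^me^{-c_m}\le2^{-m}\exp\{-32\kappa_0T_{m-1}-6\kappa_0\Delta_0\}\min_{j\le m}\delta_j/10.$$
This proves the claim.

In case 1, no child's atom leads. By (P1) and (P2), all pulls at dates in $[T_n,S]$ are therefore due to $v$, and the player stays at $v$. It remains to treat the dates in $[S,T)$. Steps 4 and 5 show that case 2 applies throughout this interval, which gives (a), and they establish (b).

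**Step 4: the last level of a stage.** Here $v$ has a single child $v'$, and $\kappa_{n+1}=\kappa/100$. The two newly active arms were not pulled during $[T_n,S)$, so their counts at date $S$ are at most $T_n$. On the other arms, $v'$ has the weights of $v$. As $T$ is large, the counts at date $S$ are bounded by $v'$.

A pull due to $v'$ preserves this bound. So does a pull due to $v$, by the proof of (P1), because the two nodes give the same weights to the arms active at $v$. Hence case 2 applies throughout $[S,T)$.

For $t\ge T/2$, (6) gives
$$L_t(v)-L_t(v')\ge0.9\kappa t-\kappa T/4-0.07\kappa t>5.$$
All these pulls are therefore due to $v'$. One of them is a pull of arm 0, since $N^0_T\ge0.9T$. By (P1), the player is at $v'$ at date $T$.

**Step 5: other levels.** Here the children $v_j$ satisfy (W2). While $t\ge S$ and the player is at $v$, the counts are bounded by each child, so case 2 applies.

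For the child $v_j$, the weighted count of arm $b_j$ is at most $(N^0+\Delta_n)/\beta$, whereas those of its other active arms are at least $N^0-\Delta_n$. As $T$ is large, $(v_j,b_j)$ is its best atom and the only one that can lead. It follows that $D^j_t=L_t(v)-L_t(v_j)$ satisfies
$$D^j_t=c_n-\frac{\kappa T}4+\rho_t(\theta_v)-\rho_t(\theta_{v_j})+\kappa\Big(2-\frac2\gamma\Big)N^0_t+E^j_t,\qquad|E^j_t|\le2\kappa\Delta_n.\tag{8}$$

Let $\tau>S$ be the first date at which the pull is due to a child, and call that child $v'$. Earlier pulls are due to $v$. So the player is at $v$ through date $\tau$, and $D^j_t\le5$ for $S\le t<\tau$. But (6) and (8) give $D^j_t\ge\kappa(1.5t-T/4)$. Hence $\tau$ exists and $\tau\le T/2$.

Suppose $v'$ has a sibling $v''$. Since an atom of $v'$ leads at $\tau$, subtracting the two instances of (8) gives
$$\rho_\tau(\theta_{v'})\le\rho_\tau(\theta_{v''})+5+4\kappa\Delta_n\le\rho_\tau(\theta_{v''})+\sqrt T.$$

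Next let $S\le s\le t\le\tau$. The player is at $v$ at both dates. Between them, each of the two costly active arms is therefore pulled at most $(t-s+2\Delta_n)/100$ times, and inactive arms are not pulled. Thus $N^0_t-N^0_s\ge0.9(t-s)-\Delta_n$. The difference of the $\rho$ terms in (8) changes by at most $\eta_n$ per period. Hence
$$D^j_t-D^j_s\ge1.5\kappa(t-s)-6\kappa\Delta_n.$$
Taking $t=\tau-1$ gives $D^j_s\le-\kappa\sqrt T$ for $S\le s\le\tau-\sqrt T$, as $T$ is large. At those dates, the children have probability at most $6e^{-\kappa\sqrt T}\le\delta_n/2$. Together with Step 3, this gives the bound on $\mu_s(\{\theta_v\})$ in (b).

Finally, we show that all pulls from $\tau$ on are due to $v'$. As long as this is so, (P1) keeps the counts bounded by $v'$, so case 2 and (P2) apply at the next date.

Let $b$ be the arm whose weight $v'$ reduces. This is the arm pulled at $\tau$. A pull of $b$ raises the losses of $v$ and of any sibling by at least $\kappa w^b_v$. It raises the loss of $v'$ by at most $2\kappa w^b_v/\beta$. The observation from the game changes these comparisons by at most $2\eta_n\le\kappa/10$. The advantage of $v'$ therefore grows by more than 10. So only atoms of $v'$ lead at $\tau+1$, and this remains true while $b$ continues to be pulled.

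When another arm $b'$ is first pulled, the pull is due to $v'$. At that date,
$$w^b_{v'}N^b\ge w^{b'}_{v'}N^{b'}-5/\kappa\ge N^0_\tau-2\Delta_n\ge0.8S.$$
From then on, $v$ and any sibling have loss at least $0.8\kappa\beta S\ge800\kappa T$. By (7), they cannot lead before date $T$. Thus all remaining pulls are due to $v'$. Since $N^0_T\ge0.9T$ and $\tau\le T/2$, one of them is a pull of arm 0. By (P1), the player is at $v'$ at date $T$. $\square$

In the next two proofs, $\chi$ is a nondecreasing modulus of continuity common to the maps $F_G$, $G\in\mathcal G$. It exists because $\mathcal G$ is compact.

### Proof of Theorem 1

We use the fixed point index (Granas and Dugundji, 2003). It assigns an integer $\operatorname{ind}(f,U)$ to a continuous self-map $f$ of the compact convex set $\Theta$ and a relatively open set $U$ whose relative boundary contains no fixed point. It has three properties:

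- $\operatorname{ind}(f,\Theta)=1$.
- It is additive over finitely many disjoint open subsets of $U$ that contain all the fixed points in $U$.
- It is invariant under homotopies that have no fixed points on the boundary.

**A centralized procedure.** Suppose first that all reports are public. Let $e_0>\operatorname{diam}\Theta$ and $e_k=4^{-k}e_0$. The procedure operates in epochs. At the start of epoch $k$, it holds a connected, relatively open set $U_k$ such that
$$\|F_G-\mathrm{id}\|\le e_k\text{ on }\overline{U}_k,\qquad\|F_G-\mathrm{id}\|\ge e_k/3\text{ on }\partial U_k,\qquad\operatorname{ind}(F_G,U_k)\ne0.\tag{9}$$
We start with $U_0=\Theta$.

Choose $h\in(0,e_k]$ with $2h+2\chi(h)\le e_{k+1}/3$. Take a maximal $h$-separated subset of $U_k$. Its size is bounded in terms of $h$ alone. Since $U_k$ is connected, any two of its points are joined by a walk within the subset with steps of length at most $2h$. The procedure names all these points along such a walk and obtains reports of precision $h$.

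It then picks any game in $\mathcal G$ consistent with these reports. Let $f$ be the best-fit map of that game. On $\overline U_k$,
$$\|f-F_G\|\le2h+2\chi(h)\le e_{k+1}/3.\tag{10}$$
The straight-line homotopy gives $\operatorname{ind}(f,U_k)\ne0$. Moreover, $\|f-\mathrm{id}\|\ge e_{k+1}$ on $\partial U_k$. Hence
$$V=\{\theta\in U_k:\|f(\theta)-\theta\|<2e_{k+1}/3\}$$
has its closure in $U_k$.

The components of $V$ are relatively open, and finitely many of them cover the fixed points of $f$ in $U_k$. By additivity, one has nonzero index. Let it be $U_{k+1}$. On its boundary, $\|f-\mathrm{id}\|=2e_{k+1}/3$. Thus (10) and a second straight-line homotopy give (9) for $k+1$.

The epoch ends with a walk, within the same finite subset, to a point within $h$ of $U_{k+1}$. The next epoch starts from the nearest point of its own subset. We pad all walks to lengths that depend only on $k$.

In epoch $k$, residuals are at most $e_k$ and steps are at most $2e_k$, so the procedure settles. The sets $\overline U_k$ are nonempty, compact, connected, and nested. Their intersection is a connected set of fixed points, and $\theta_m$ converges to it. Its image under $R_G$ is a connected set of equilibria. For a single agent, Theorem 3 completes the proof.

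**Decentralization.** A player whose posterior mean for the coin is $\psi$ bets on heads with probability $\psi$. Payoffs and log-likelihoods are additive across the game and the bets. The games with bets therefore form a compact identified family. Their best-fit map acts as $F_G$ on $\theta$, sets $\psi^i_i$ to $1/2$, and sets $\psi^i_j$ to $\psi^j_j$ for $j\ne i$.

Run each round of the centralized procedure with all coordinates of $\psi$ equal to $1/2$ and with precision $h/2$. Each player then rounds the $\theta^i$-part of her report to a fixed finite $(h/2)$-net of $\Theta^i$. She transmits the result in binary over a fixed number of extra rounds, during which $\theta$ is unchanged.

To send a bit, she names $\psi^i_i=1/2\pm u$, where $u=\min\{h,1/4\}$. With precision $u/2$, the other players' reports reveal the sign. All players thus obtain the same reports, of precision $h$, and can follow the centralized procedure. Steps and residuals in $\psi$ are at most $2h$, so the extended procedure settles, and Theorem 3 applies. $\square$

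### Proof of Theorem 2

**Step 1: uniformity.** A determinate game has a nonempty finite set of fixed points; existence follows from the fixed point argument in Step 3. By compactness of $\Theta$, there are $\bar r>0$ and a nondecreasing function $\omega$ with $\omega(0+)=0$ such that:

**(D1)** If $\|F_G(\theta)-\theta\|\le e$, then $\theta$ is within $\omega(e)$ of a fixed point.

**(D2)** If $\theta_*$ is a fixed point, $\|\theta^C-\theta^C_*\|\le\bar r$, and $\|F^C_G(\theta^C,\theta_*^{-C})-\theta^C\|\le e$, then $\|\theta^C-\theta^C_*\|\le\omega(e)$.

For fixed $\bar r$ and $e$, the least admissible value of $\omega(e)$ is a universally measurable function of $G$, because its strict upper level sets are projections of Borel sets. For small $\bar r$, it tends to zero with $e$ outside a set of measure at most $a/3$. Egorov's theorem and inner regularity give a compact set $\mathcal G$ of determinate games with $\nu(\mathcal G)\ge1-a$, on which $\bar r$ and $\omega$ are common.

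By Theorem 3, it suffices to find a procedure that settles on $\mathcal G$ and whose runs converge to fixed points.

**Step 2: the procedure.** Let $n=|I|$. Epoch $k\ge0$ will end at a profile $\bar\theta_{k+1}$ within $4^{-k-1}\bar r$ of a fixed point. For this epoch, choose positive numbers $e_n,e_{n-1},\dots,e_0$, in that order. We require $\omega(2e_n)\le4^{-k-1}\bar r$, $e_0\le4^{-k}\bar r$, and, for $j=1,\dots,n$,
$$2e_{j-1}+\chi\big(e_{j-1}+\omega(2e_{j-1}+\chi(e_{j-1}))\big)\le e_j.\tag{11}$$

Let $\Gamma=\times_i\Gamma^i$, where $\Gamma^i$ is a finite $e_0$-net of $\Theta^i$. Player $i$ *follows* $g\in\Gamma$ by naming $g^i$ if $k=0$ or $\|g^i-\bar\theta^i_k\|\le2\cdot4^{-k}\bar r$, and by naming $\bar\theta^i_k$ otherwise.

Each player is either *content* or *searching*, and all begin the epoch searching. A content player repeats her parameter. The epoch has $n$ *passes*. Each pass takes every $g\in\Gamma$ in turn and performs the following two operations.

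- A *trial*: for one round, the searching players follow $g$ and become content.
- An *audit*: there are $n$ sweeps through $\Gamma$, one element per round. Searching players follow the current element and remain searching.

At the end of every round, including a trial, each content player takes a test. She fails, and starts searching, if the distance between her report and her parameter exceeds the current tolerance. If round $l$ of the epoch belongs to pass $j$, the tolerance is $e_j+2l\varepsilon$. The precision $\varepsilon$ is so small that $(2l+1)\varepsilon\le e_0$ throughout the epoch. This gives three properties.

**(T1)** A residual of at most $e_j$ guarantees success in a test in pass $j$.

**(T2)** Success in pass $j$ implies a residual of at most $2e_j$.

**(T3)** Success at a profile implies success at the same profile in every later round of the epoch.

**Step 3: each epoch succeeds.** Let $C$ be the set of content players at the end of an audit. If $C\ne\emptyset$, then in one of the $n$ sweeps nobody failed. The players content during that sweep succeeded at every profile in which the others follow a point of $\Gamma$. Since $\Gamma$ is a product, no other profile can arise while they keep their parameters. By (T3), they remain content for the rest of the epoch. Nobody becomes content during an audit, so these players are exactly $C$.

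It follows that $C$ can only grow from one audit to the next. By (T2), at the end of pass $j$, its members have residuals of at most $2e_j$ whenever the others follow a point of $\Gamma$.

We claim that $C$ grows strictly during each pass unless $C=I$. Suppose instead that it stays equal to some $C\ne I$ during pass $j$. Let $\theta^C$ be its members' parameters, and put $D=I\setminus C$. We find a point $g\in\Gamma$ at whose trial all members of $D$ succeed.

If $k=0$, consider the map that sends beliefs $\mu^D$ to the point masses on the best fits of $D$ given $R_G(\theta^C,\mu^D)$. It is a continuous self-map of the compact convex set $\times_{i\in D}\Delta(\Theta^i)$. The Schauder-Tychonoff theorem gives a fixed point, that is, a solution of $\theta^D=F^D_G(\theta^C,\theta^D)$. Take $g^D$ within $e_0$ of it. The residuals of $D$ at $(\theta^C,g^D)$ are at most $e_0+\chi(e_0)\le e_j$.

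If $k\ge1$, let $\theta_*$ be a fixed point within $4^{-k}\bar r$ of $\bar\theta_k$, and take $g$ within $e_0$ of $\theta_*$. A player who follows $g$ then names $g^i$. If $C\ne\emptyset$, then $j\ge2$, and the residuals of $C$ at $(\theta^C,\theta^D_*)$ are at most $2e_{j-1}+\chi(e_0)$. Also $\|\theta^C-\theta^C_*\|\le3\cdot4^{-k}\bar r\le\bar r$. By (D2),
$$\|\theta^C-\theta^C_*\|\le\omega(2e_{j-1}+\chi(e_0)).$$
Whether or not $C$ is empty, (11) now bounds the residuals of $D$ at $(\theta^C,g^D)$ by $e_j$.

In both cases, (T1) implies that everyone is content after the trial of $g$. By (T3), everyone stays content, a contradiction. After $n$ passes, therefore, all players are content and have residuals of at most $2e_n$. Property (D1) shows that their profile $\bar\theta_{k+1}$ is as required.

Each epoch has a predetermined length. In epoch $k\ge1$, every named profile is within $2\cdot4^{-k}\bar r$ of $\bar\theta_k$ and within $3\cdot4^{-k}\bar r$ of a fixed point. Hence the procedure settles, and each run is a Cauchy sequence whose limit is a fixed point. $\square$

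### Proof of Proposition 1

Represent a totally mixed profile by its vector $u$ of log-odds, relative to a reference action for each player and signal. Fix $\pi$. Let $H(u)$ be the vector of expected payoff differences under the best-fitting parameters. Consider the payoffs $\gamma\pi+\alpha$, where $\gamma\in\mathbb R$ and $\alpha^i(s^i,x^i)$ vanishes at the reference actions. The equilibria solve
$$u-\gamma H(u)=\alpha.$$
The fixed points for a group $C$ in Definition 2 map continuously and injectively to solutions of the $C$-rows of this system, with $u^{-C}$ held fixed. So the game is determinate if, at every solution, $H$ is differentiable and all principal minors of $\mathrm{Id}-\gamma DH(u)$ are nonzero.

By Rademacher's theorem, $H$ is differentiable almost everywhere. At such a point, each principal minor is a polynomial in $\gamma$ that equals 1 at $\gamma=0$. By Fubini's theorem, for almost every $\gamma$ the set of $u$ violating the condition is null. Its image under the locally Lipschitz map $u\mapsto u-\gamma H(u)$ is also null.

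Thus, for every $\pi$, the payoffs $\gamma\pi+\alpha$ give a determinate game for almost every $(\gamma,\alpha)$. The set of nondeterminate payoffs is analytic, so Fubini's theorem applies again. It gives a pair $(\gamma,\alpha)$ with $\gamma\ne0$ that works for almost every $\pi$. Since $\pi\mapsto\gamma\pi+\alpha$ is an affine bijection, the result follows. $\square$

### Proof of Proposition 2

Let $m^i_t$ be the posterior mean of $\theta^i$, and let $\bar y_t$ be the average of past consequences. The conditional mean of $y_t$ is $F(m_t)$. If behavior converges to the equilibrium, then $m_t\to\theta_*$, because $[\,\cdot\,]$ is invertible near the equilibrium values. By the martingale law of large numbers, $\bar y_t\to\theta_*$ almost surely on that event.

(i) Without side problems, $m^1_t=\phi_t(k_t)$. Here $k_t$ is the number of high outcomes that player 1 has seen, and $\phi_t$ does not depend on $\alpha$. On the convergence event, $|m^2_t|<1/2$ eventually, so $g(m_t^2)=0$. Generate $y^1_t$ from independent uniform variables $U_t$. Then $k_t$ eventually follows the recursion
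$$k_{t+1}=k_t+\mathbf 1\{U_t<\tfrac12+\tfrac1{12}[\phi_t(k_t)+\alpha]\}.$$

Let $E_\alpha(t_0,k_0)$ be the event that this recursion, started from $k_0$ at date $t_0$, gives $\bar y^1_t\to-2\alpha$. If convergence has positive probability in game $\alpha$, then so does some $E_\alpha(t_0,k_0)$.

Fix $(t_0,k_0)$ and use the same uniform variables for all $\alpha$. Two solutions cannot cross without meeting. When they meet, the one with the larger $\alpha$ takes a weakly larger step. So $k_t$ is nondecreasing in $\alpha$. Since $-2\alpha$ is strictly decreasing, the events $E_\alpha(t_0,k_0)$ are pairwise disjoint. Only countably many of them have positive probability, and there are countably many pairs $(t_0,k_0)$.

(ii) We first show that $|m^i_t-\bar y^i_t|\to0$ uniformly over histories with $\bar y^i_t\in[-6,6]$, following Diaconis and Freedman (1990). For each $\epsilon>0$, there is a finite collection of nonempty open sets of parameters with the following property. After any such history, the per-period log-likelihood is within $\epsilon$ of its maximum on one of these sets. Each set has positive prior mass. By Pinsker's inequality, parameters with $|\theta^i-\bar y^i_t|\ge e$ fall short of the maximum by at least $e^2/288$. Taking $\epsilon<e^2/288$ shows that their posterior probability vanishes uniformly.

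Put $d_t=\bar y_t-\theta_*$, and use the inner product with norm $|d|^2=16d_1^2+d_2^2$. By (1), for small $d$,
$$\langle d,\,F(\theta_*+d)-\theta_*-d\rangle=16d_1^2+d_2^2-4d_1d_2\ge|d|^2/2.$$
We also have $d_{t+1}-d_t=(y_t-\bar y_t)/(t+1)$. Fix a small $r>0$. For large $t$, whenever $r\le|d_t|\le3r$, it follows that
$$|d_{t+1}|^2-|d_t|^2\ge\frac{2\langle d_t,\,y_t-F(m_t)\rangle}{t+1}.$$
The right side is a martingale difference of size $O(1/t)$.

Every finite sequence of consequences has positive probability. So $|d_{t_0}|>3r$ has positive probability at any large date $t_0$. To move from there to $|d_t|<r$, the process must cross from $|d|\ge2r$ to $|d|<r$ within the region above. This requires the martingale to fall by at least $3r^2$. By Doob's inequality, that event has conditional probability $O(1/t_0)$. Hence, with positive probability, $d_t$ does not converge to zero, and behavior does not converge to equilibrium. $\square$
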